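# Variation inequalities for hybrid methods in uniformly convex Banach spaces and their optimality in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the hybrid method for nonexpansive mappings with fixed points to uniformly convex Banach spaces in two ways. One scheme solves a minimax problem, and the other only takes midpoints. Both converge strongly. If the modulus of convexity is of power type $q$, then the $q$th powers of the increments along any subsequence have sum at most $Kd^q$, where $d$ is the initial distance to the fixed point set. In infinite-dimensional $L^p$, $1<p<\infty$, this is optimal among all convergent methods that use finitely many values of the mapping per step: for $d\le1$, the least worst-case number of $\varepsilon$-jumps has order $\varepsilon^{-\max\{2,p\}}$. The upper estimates also hold for resolvents and nonexpansive semigroups.

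*Keywords:* Nonexpansive mapping; Hybrid method; Uniform convexity; Variation inequality; Resolvent; Nonexpansive semigroup

## 1. Introduction

Let $T$ be a nonexpansive self-mapping of a closed convex subset $C$ of a real Banach space $E$, and suppose that its fixed point set $F(T)$ is nonempty. Fix $x_0\in C$ and put $d=\operatorname{dist}(x_0,F(T))$. The iteration $x_{n+1}=(x_n+Tx_n)/2$ may fail to converge strongly even in a Hilbert space [4]. Halpern's iteration [5] converges strongly there by a theorem of Wittmann [22], and in uniformly smooth spaces by results of Reich [17] and Shioji and Takahashi [19]. Following Solodov and Svaiter [20], Nakajo and Takahashi [12] studied the hybrid method

$$
\begin{cases}
y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
C_n=\{z\in C\mid \|y_n-z\|\le\|x_n-z\|\},\\
Q_n=\{z\in C\mid (x_n-z,x_0-x_n)\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}(x_0)
\end{cases}
$$

in a Hilbert space, where $0\le\alpha_n\le a<1$ and $P$ denotes the metric projection; see also [2,7]. They proved that $x_n\to P_{F(T)}(x_0)$, and their argument gives $\sum\|x_{n+1}-x_n\|^2\le d^2$. In the shrinking variant of Takahashi, Takeuchi and Kubota [21], this estimate holds along every subsequence. That is, $V_2(\{x_n\})\le d^2$, where

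$$
V_q(\{x_n\})=\sup_{n_0<n_1<\cdots}\ \sum_i\|x_{n_{i+1}}-x_{n_i}\|^q .
$$

A rate of convergence independent of $T$ cannot be expected (compare [14]), and an estimate of $V_q$ is the natural substitute. It bounds, uniformly in $T$, how often the iterates can move by a given amount. Such estimates are known in the linear theory. Pisier [16] proved one for martingales in $q$-uniformly convex spaces. Jones, Ostrovskii and Rosenblatt [8] treated ergodic averages of linear contractions in Hilbert spaces, and Avigad and Rute [1] treated linear operators on $q$-uniformly convex spaces that are power bounded from above and below. For nonlinear mappings in Banach spaces, the closest result we know is that of Kohlenbach and Sipoş [9]. They obtained a rate of metastability, which is a weaker kind of estimate, for Halpern's iteration in spaces that are both uniformly convex and uniformly smooth.

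The obstacle to using the hybrid method in a Banach space is that $C_n$ need not be convex. Matsushita and Takahashi avoided it by changing the class of mappings [10], or by using convex hulls of sets of approximate fixed points [11], which requires infinitely many values of $T$ at each step.

Our aim is to carry the hybrid method to Banach spaces together with its variation inequality, and to decide whether any method can do better. We first keep the nonconvex sets and replace the projection:

$$
\begin{cases}
C_0=C,\qquad y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
C_{n+1}=\{z\in C_n\mid \|y_n-z\|\le\|x_n-z\|\},\\
x_{n+1}=\displaystyle\operatorname*{argmin}_{x\in C}\ \sup_{z\in C_{n+1}}\bigl(\|x-z\|^2-2\|x_0-z\|^2\bigr).
\end{cases}\tag{1}
$$

In a Hilbert space, (1) is exactly the method of [21]. We then remove the subproblem altogether:

$$
\begin{cases}
s_0=0,\qquad y_n=Tx_n,\\
k_n\in\{0,\dots,n\}\ \text{ maximizes }\ s_k+\psi(\|x_k-y_n\|),\\
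x_{n+1}=\tfrac12(x_{k_n}+y_n),\\
s_{n+1}=\tfrac12\bigl(s_n+s_{k_n}+\psi(\|x_{k_n}-y_n\|)\bigr).
\end{cases}\tag{2}
$$

Here $\psi$ depends only on $E$, and $\psi(t)=t^q$ if $E$ is $q$-uniformly convex.

Both schemes converge strongly in every uniformly convex space, with no smoothness assumption. Our main result is that, when $E$ is $q$-uniformly convex,

$$
V_q(\{x_n\})\le Kd^q,
$$

with $K$ depending only on $q$ and the modulus of convexity, and that this is best possible in every infinite-dimensional $L^p$, with $q=\max\{2,p\}$. There, no convergent deterministic method satisfies the estimate with $t^q$ replaced by a function of larger order at $0$, even if the bound may depend on $T$. Randomization does not reduce the order of the number of jumps either. A version of (2) also has residual $O(d/N)$ after $N$ evaluations. Finally, the upper estimates extend to the other two problems in [12], concerning resolvents and semigroups.

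Unlike the method of [12], both schemes retain information from all earlier steps. Outside Hilbert spaces, we do not claim that their limit is the nearest fixed point.

## 2. Preliminaries

In Sections 2–5, $E\ne\{0\}$ is a uniformly convex real Banach space, $C\subset E$ is closed and convex, and $x_0\in C$. Thus the modulus

$$
\delta(t)=\inf\Bigl\{1-\Bigl\|\frac{a+b}2\Bigr\|\ \Big|\ \|a\|,\|b\|\le1,\ \|a-b\|\ge t\Bigr\}
$$

is positive for $0<t\le2$. For $q\ge2$, the space is *$q$-uniformly convex* if $\delta(t)\ge ct^q$ for some $c>0$. The space $L^p(\mu)$, $1<p<\infty$, is $\max\{2,p\}$-uniformly convex, with $c$ depending only on $p$ [6].

A sequence $\{x_n\}$ *makes $N$ $\varepsilon$-jumps* if there are indices $m_1<n_1\le m_2<n_2\le\dots\le m_N<n_N$ with $\|x_{n_i}-x_{m_i}\|\ge\varepsilon$ for all $i$. In that case $N\le\varepsilon^{-q}V_q(\{x_n\})$.

For $0\le t\le2$, put

$$
\gamma(t)=\inf\Bigl\{\frac{\|a\|^2+\|b\|^2}2-\Bigl\|\frac{a+b}2\Bigr\|^2\ \Big|\ \|a\|,\|b\|\le1,\ \|a-b\|\ge t\Bigr\}.
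$$

This function is nondecreasing, and $\gamma(0)=0$. By scaling, if $R>0$ and $\|a\|,\|b\|\le R$, then

$$
\Bigl\|\frac{a+b}2\Bigr\|^2\le\frac{\|a\|^2+\|b\|^2}2-R^2\gamma\Bigl(\frac{\|a-b\|}R\Bigr).\tag{3}
$$

The first lemma is standard; compare [23].

**Lemma 2.1.** *We have $\gamma(t)>0$ for $t>0$. If $\delta(t)\ge ct^q$ on $[0,2]$, where $q\ge2$, then $\gamma(t)\ge\kappa t^q$ with $\kappa=2^{-q}\min\{c,1/4\}$.*

**Proof.** Let $1\ge\alpha=\|a\|\ge\beta=\|b\|$, $t=\|a-b\|>0$ and $\mu=(\alpha+\beta)/2$. The quantity in the definition of $\gamma$ is

$$
G=\frac{(\alpha-\beta)^2}4+\mu^2-\Bigl\|\frac{a+b}2\Bigr\|^2 .
$$

If $\alpha-\beta\ge t/2$, then $G\ge t^2/16\ge(t/2)^q/4$ for every $q\ge2$.

Otherwise $a'=\beta a/\alpha$ satisfies $\|a'-b\|>t/2$. Hence $\beta>t/4$ and

$$
\Bigl\|\frac{a+b}2\Bigr\|\le\frac{\alpha-\beta}2+\Bigl\|\frac{a'+b}2\Bigr\|\le\mu-\beta\,\delta\Bigl(\frac t{2\beta}\Bigr).
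$$

Since $\mu\ge\beta$, we get $G\ge\beta^2\delta(t/(2\beta))$. This is at least $t^2\delta(t/2)/16$, and under the power type assumption it is at least $c(t/2)^q$. □

The letter $\kappa$ keeps this meaning below. For an arbitrary nonempty set $D\subset C$, define

$$
\Phi_D(x)=\sup_{z\in D}\bigl(\|x-z\|^2-2\|x_0-z\|^2\bigr).
$$

A minimizer of $\Phi_D$ is a Chebyshev center with additive weights. The use of centers in fixed point theory is classical; see, for example, Edelstein [3].

**Lemma 2.2.** *Let $r=\operatorname{dist}(x_0,D)$.*

(i) *$\Phi_D$ is finite and $\Phi_D\ge-2r^2$. It has a unique minimizer $M_D(x_0)$ on $C$, and $\|M_D(x_0)-x_0\|\le2r$.*

(ii) *Let $\rho>0$, $\rho\ge2r$, $x\in C$ and $\|x-x_0\|\le\rho$. The supremum defining $\Phi_D(x)$ may be restricted to $\|z-x_0\|\le3\rho$, and*

$$
32\rho^2\,\gamma\Bigl(\frac{\|x-M_D(x_0)\|}{4\rho}\Bigr)\le\Phi_D(x)-\min_C\Phi_D.\tag{4}
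$$

(iii) *If $E$ is a Hilbert space and $D$ is closed and convex, then $M_D(x_0)=P_D(x_0)$.*

**Proof.** With $s=\|x-x_0\|$ and $t=\|z-x_0\|$, the triangle inequality gives

$$
(s-t)^2-2t^2\le\|x-z\|^2-2\|x_0-z\|^2\le2s^2-(t-s)^2.\tag{5}
$$

Hence $(s-r)^2-2r^2\le\Phi_D(x)\le2s^2$. So $\Phi_D$ is finite, convex, lower semicontinuous and coercive, and it attains its minimum on $C$ because $E$ is reflexive. Since $\Phi_D(x_0)=-r^2$, every minimizer satisfies $(s-r)^2\le r^2$, and therefore $s\le2r$.

Let $\rho$ and $x$ be as in (ii). If $t>3\rho$, the right side of (5) is less than $-2\rho^2$, while $\Phi_D(x)\ge-2r^2>-2\rho^2$. Such points $z$ can therefore be omitted. Now let $w$ be any minimizer. For each remaining $z$, apply (3) to $x-z$ and $w-z$ with $R=4\rho$. Taking the supremum, we obtain

$$
\Phi_D(w)\le\Phi_D\Bigl(\frac{x+w}2\Bigr)\le\frac{\Phi_D(x)+\Phi_D(w)}2-16\rho^2\gamma\Bigl(\frac{\|x-w\|}{4\rho}\Bigr).
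$$

This proves (4) and the uniqueness of the minimizer.

For (iii), put $w=P_D(x_0)$. Every $z\in D$ satisfies $\|w-z\|^2\le\|x_0-z\|^2-r^2$. Hence $\Phi_D(w)\le-2r^2$, and $w$ is the minimizer by (i). □

## 3. Variation theorems for the minimax hybrid method

Let $F\subset C$ be nonempty and put $d=\operatorname{dist}(x_0,F)$. In the next two lemmas,

$$
C=C_0\supset C_1\supset C_2\supset\dots\supset F
$$

are arbitrary sets and $x_n=M_{C_n}(x_0)$. This is consistent for $n=0$ by Lemma 2.2(i). Write $\Phi_n=\Phi_{C_n}$ and $m_n=\Phi_n(x_n)$. Since $\Phi_{n+1}\le\Phi_n$, we have

$$
0=m_0\ge m_1\ge m_2\ge\dots\ge-2d^2,\qquad\|x_n-x_0\|\le2d.
$$

**Lemma 3.1.** *$\{x_n\}$ converges strongly. If $d>0$, then for all $n_0<n_1<\cdots$,*

$$
\sum_i\gamma\Bigl(\frac{\|x_{n_{i+1}}-x_{n_i}\|}{8d}\Bigr)\le\frac1{64}.
$$

*If $E$ is $q$-uniformly convex, then*

$$
V_q(\{x_n\})\le8^{q-2}\kappa^{-1}d^q.\tag{6}
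$$

**Proof.** If $d=0$, the sequence is constant. Otherwise, for $k\le n$, inequality (4) with $\rho=2d$ gives

$$
128d^2\gamma\Bigl(\frac{\|x_k-x_n\|}{8d}\Bigr)\le\Phi_n(x_k)-m_n\le m_k-m_n.
$$

As $\{m_n\}$ converges, $\{x_n\}$ is a Cauchy sequence. Summing along a subsequence and using Lemma 2.1, we get both estimates. □

The point $x_{n+1}$ need not belong to $C_{n+1}$. The next lemma replaces the step of [12] that uses this membership.

**Lemma 3.2.** *Let $y_n\in C$ and $0\le\varepsilon_n\to0$. If $\|y_n-z\|\le\|x_n-z\|+\varepsilon_n$ for all $n$ and all $z\in C_{n+1}$, then $\|y_n-x_n\|\to0$.*

**Proof.** Taking $z\in F$, we see that $\{y_n\}$ is bounded. Choose $\rho>2d$ with $\|y_n-x_0\|\le\rho$ for all $n$. If $z\in C_{n+1}$ and $\|z-x_0\|\le3\rho$, then $\|y_n-z\|^2\le\|x_n-z\|^2+8\rho\varepsilon_n$. By Lemma 2.2(ii),

$$
\Phi_{n+1}(y_n)\le\Phi_{n+1}(x_n)+8\rho\varepsilon_n\le m_n+8\rho\varepsilon_n,
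$$

and hence

$$
32\rho^2\gamma\Bigl(\frac{\|y_n-x_{n+1}\|}{4\rho}\Bigr)\le m_n-m_{n+1}+8\rho\varepsilon_n\to0.
$$

So $y_n-x_{n+1}\to0$, and Lemma 3.1 finishes the proof. □

**Theorem 3.3.** *Let $T:C\to C$ be nonexpansive with $F=F(T)\ne\emptyset$, and let $0\le\alpha_n\le a<1$. The sequence (1) is well defined, converges strongly to a point $z_0\in F(T)$, and satisfies the estimates of Lemma 3.1. In a Hilbert space, $x_n=P_{C_n}(x_0)$, $z_0=P_{F(T)}(x_0)$ and $V_2(\{x_n\})\le d^2$.*

**Proof.** For $u\in F(T)$ we have $\|y_n-u\|\le\|x_n-u\|$. By induction, $F(T)\subset C_n$ and $x_n$ is defined. Lemmas 3.1 and 3.2 give $x_n\to z_0$ and

$$
\|Tx_n-x_n\|\le(1-a)^{-1}\|y_n-x_n\|\to0.
$$

Thus $Tz_0=z_0$.

In a Hilbert space each $C_n$ is closed and convex, so $x_n=P_{C_n}(x_0)$ by Lemma 2.2(iii). The rest is the known argument of [12,21]: we have $\|x_n-x_0\|\le d$, and $\|x_n-x_k\|^2\le\|x_n-x_0\|^2-\|x_k-x_0\|^2$ for $k\le n$. □

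We next consider the proximal point algorithm. An operator $A\subset E\times E$ is *$m$-accretive* if, for each $r>0$, the resolvent $J_r=(I+rA)^{-1}$ is a nonexpansive mapping defined on all of $E$. Then $F(J_r)=A^{-1}0$. As in [12], the errors need not be summable.

**Theorem 3.4.** *Let $A$ be $m$-accretive with $F=A^{-1}0\ne\emptyset$. Suppose that $r_n>0$, $\liminf r_n>0$ and $\|f_n\|\to0$. Put $C_0=C=E$ and*

$$
\begin{cases}
y_n=J_{r_n}(x_n+f_n),\\
C_{n+1}=\{z\in C_n\mid\|y_n-z\|\le\|x_n+f_n-z\|\},\\
x_{n+1}=M_{C_{n+1}}(x_0).
\end{cases}
$$

*Then $\{x_n\}$ converges strongly to a point of $A^{-1}0$ and satisfies the estimates of Lemma 3.1.*

**Proof.** Since $J_{r_n}$ is nonexpansive, $A^{-1}0\subset C_n$ for all $n$. Apply Lemmas 3.1 and 3.2 with $\varepsilon_n=\|f_n\|$. They show that $x_n$ and $y_n$ have a common limit $z_0$. The vectors $w_n=(x_n+f_n-y_n)/r_n$ belong to $Ay_n$ and tend to $0$. Passing to the limit in $y_n=J_1(y_n+w_n)$, we get $z_0=J_1z_0$. □

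## 4. Variation theorems for the midpoint method

Call a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ *admissible* if $\psi(t)>0$ for $t>0$ and, for each $R>0$, there is $K(R)>0$ such that

$$
\psi(t)\le K(R)\,\gamma(t/R)\qquad(0\le t\le2R).\tag{7}
$$

If $E$ is $q$-uniformly convex, then $\psi(t)=t^q$ is admissible with $K(R)=R^q/\kappa$. In any uniformly convex space, $\psi(t)=\gamma(\min\{t^2,1\})$ is admissible. Indeed, $\psi(t)\le\gamma(t/R)$ when $t\le1/R$, while on the rest of $[0,2R]$ the function $\psi$ is bounded and $\gamma(t/R)$ is bounded away from $0$.

Fix an admissible $\psi$ and a nonempty set $F\subset C$. In the next two lemmas we use (2) with arbitrary points $y_n\in C$ such that

$$
\|y_n-u\|\le\|x_n-u\|\qquad(u\in F).\tag{8}
$$

If $x_0\in F$, then $x_n=y_n=x_0$ and $s_n=0$ for all $n$. We may therefore assume $x_0\notin F$.

In the method of [12], the relation $u\in Q_n$ means that $\|x_n-u\|^2\le\|x_0-u\|^2-\|x_n-x_0\|^2$. Here a multiple of $s_n$ takes the place of the last term.

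**Lemma 4.1.** *$\{s_n\}$ is nondecreasing. For $u\in F$ and $R=\|x_0-u\|$,*

$$
\|x_n-u\|^2\le R^2\Bigl(1-\frac{2s_n}{K(R)}\Bigr).\tag{9}
$$

*In particular, $s_\infty=\lim s_n\le K(R)/2$.*

**Proof.** The choice of $k_n$ gives

$$
\psi(\|x_k-y_n\|)\le2s_{n+1}-s_n-s_k\qquad(0\le k\le n).\tag{10}
$$

Taking $k=n$, we see that $s_{n+1}\ge s_n$.

Inequality (9) holds for $n=0$. Assume it up to $n$ and write $k=k_n$. By (8), both $x_k-u$ and $y_n-u$ have norm at most $R$. From (3), (7) and (8),

$$
\begin{aligned}
\|x_{n+1}-u\|^2&\le\frac{\|x_k-u\|^2+\|x_n-u\|^2}2-\frac{R^2}{K(R)}\psi(\|x_k-y_n\|)\\
&\le R^2-\frac{R^2}{K(R)}\bigl(s_k+s_n+\psi(\|x_k-y_n\|)\bigr).
\end{aligned}
$$

This is (9) for $n+1$. □

**Lemma 4.2.** *$\{x_n\}$ and $\{y_n\}$ converge strongly to the same point $z_0$. If $\{w_n\}$ is either sequence, then for all $n_0<n_1<\cdots$,*

$$
\sum_i\psi\bigl(\tfrac12\|w_{n_{i+1}}-w_{n_i}\|\bigr)\le4s_\infty.
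$$

*If $E$ is $q$-uniformly convex and $\psi(t)=t^q$, then*

$$
\|z_0-u\|^q+2^{-q-1}\kappa\,V_q(\{w_n\})\le\|x_0-u\|^q\qquad(u\in F).\tag{11}
$$

**Proof.** Let $k\le n$. By (10), the value of $\psi$ at each of the numbers

$$
\|x_k-y_n\|,\qquad\|x_n-y_n\|,\qquad\|x_k-y_k\|
$$

is at most $2(s_{n+1}-s_k)$. Each of $\|x_k-x_n\|$ and $\|y_k-y_n\|$ is at most the sum of two of these numbers. Therefore

$$
\psi\bigl(\tfrac12\|w_k-w_n\|\bigr)\le2(s_{n+1}-s_k).\tag{12}
$$

Since $\{s_n\}$ converges, both sequences are Cauchy and $x_n-y_n\to0$. When (12) is summed along a subsequence, each increment $s_{j+1}-s_j$ occurs in at most two of the differences $s_{n_{i+1}+1}-s_{n_i}$. This proves the first estimate.

For $\psi(t)=t^q$, it reads $V_q(\{w_n\})\le2^{q+2}s_\infty$. Since $q\ge2$ and $\|z_0-u\|\le R$, inequality (9) gives

$$
\|z_0-u\|^q\le R^{q-2}\|z_0-u\|^2\le R^q-2\kappa s_\infty.
$$

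Together these imply (11). □

**Theorem 4.3.** *Let $T:C\to C$ be nonexpansive with $F=F(T)\ne\emptyset$, and let $\psi$ be admissible. The sequence (2) converges strongly to a fixed point of $T$. If $E$ is $q$-uniformly convex and $\psi(t)=t^q$, then (11) holds. In particular,*

$$
V_q(\{x_n\})\le2^{q+1}\kappa^{-1}\operatorname{dist}(x_0,F(T))^q.
$$

**Proof.** The points $y_n=Tx_n$ satisfy (8). By Lemma 4.2, $x_n\to z_0$ and $Tx_n\to z_0$, so $Tz_0=z_0$. The last estimate follows by taking the infimum over $u$ in (11). □

This gives a simple rate of metastability. Let $N$ be the integer part of $2^{q+1}\kappa^{-1}(d/\varepsilon)^q$. Given a function $g$ from the nonnegative integers to themselves, put $n_0=0$ and $n_{i+1}=n_i+g(n_i)$. Then, for some $i\le N$, all iterates with indices in $[n_i,n_{i+1}]$ are within $\varepsilon$ of each other.

The freedom in (8) lets us control the residual as well. We use a finite run of Halpern's iteration, for which the $O(1/N)$ residual estimate is due to Sabach and Shtern [18]. That order is optimal already in Hilbert spaces [15].

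**Theorem 4.4.** *Let $T$ and $\psi$ be as in Theorem 4.3, and put $d=\operatorname{dist}(x_0,F(T))$. In (2), take $y_n=h_{2^n}$, where*

$$
h_0=x_n,\qquad h_j=\frac2{j+2}x_n+\frac j{j+2}Th_{j-1}\quad(j\ge1).
$$

*Then $\{y_n\}$ converges strongly to a fixed point of $T$ and satisfies the estimates of Lemma 4.2. Computing $y_0,\dots,y_n$ takes $N=2^{n+1}-1$ evaluations of $T$ and storage of $O(\log N)$ vectors. Moreover,*

$$
\|y_n-Ty_n\|\le\frac{16d}N,\qquad N\|y_n-Ty_n\|\to0.
$$

**Proof.** Let $u\in F(T)$ and $\rho=\|x_n-u\|$. By induction, $\|h_j-u\|\le\rho$. Hence (8) holds and $\|x_n-Th_j\|\le2\rho$. The numbers $\Delta_j=\|h_j-h_{j-1}\|$ satisfy

$$
\Delta_1\le\frac{2\rho}3,\qquad\Delta_{j+1}\le\frac{j+1}{j+3}\Delta_j+\frac{4\rho}{(j+2)(j+3)}.
$$

It follows that $\Delta_j\le4\rho/(j+2)$, and so

$$
\|h_j-Th_j\|\le\Delta_{j+1}+\frac2{j+3}\|x_n-Th_j\|\le\frac{8\rho}{j+3}.
$$

Thus $N\|y_n-Ty_n\|\le16\|x_n-u\|\le16\|x_0-u\|$ by (9). This proves the first residual estimate and shows that the limit $z_0$ from Lemma 4.2 is a fixed point. Taking $u=z_0$ proves the second. Only $x_0,\dots,x_n$ and the current inner iterate have to be stored. □

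## 5. Variation theorems for nonexpansive semigroups

Let $\mathcal S=\{T(s)\mid s\ge0\}$ be a nonexpansive semigroup on $C$. This means that each $T(s):C\to C$ is nonexpansive, $T(0)=I$, $T(s+t)=T(s)T(t)$, and all orbits are continuous. Its common fixed point set is $F(\mathcal S)$. For $t>0$, the mapping

$$
S_tx=\frac1t\int_0^tT(s)x\,ds
$$

is a nonexpansive self-mapping of $C$ that fixes every point of $F(\mathcal S)$.

**Theorem 5.1.** *Suppose that $F=F(\mathcal S)\ne\emptyset$, $0\le\alpha_n\le a<1$ and $0<t_n\to\infty$. In (1), or in (2) with admissible $\psi$, take*

$$
y_n=\alpha_nx_n+(1-\alpha_n)S_{t_n}x_n.
$$

*Then $\{x_n\}$ converges strongly to a point of $F(\mathcal S)$ and satisfies the estimates of Lemma 3.1 or Lemma 4.2, respectively.*

**Proof.** Condition (8) holds. Hence Lemmas 3.1 and 3.2, or Lemma 4.2, give the estimates, together with $x_n\to z_0$ and $y_n-x_n\to0$. Therefore $S_{t_n}x_n\to z_0$, and so $S_{t_n}z_0\to z_0$.

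Fix $u\in F(\mathcal S)$. We may assume that $R=\|z_0-u\|>0$. Choose $f\in E^*$ of norm one with $f(z_0-u)=R$, and put

$$
g(s)=R-f(T(s)z_0-u)\in[0,2R].
$$

The mean of $g$ over $[0,t_n]$ tends to $0$. For fixed $h\ge0$, the same is true of $g(\cdot+h)$, since $g$ is bounded and $t_n\to\infty$. So there are $\sigma_n\ge0$ with $g(\sigma_n)+g(\sigma_n+h)\to0$. For every $s$,

$$
\|T(s)z_0-u\|\le R,\qquad\Bigl\|\frac{T(s)z_0+z_0}2-u\Bigr\|\ge R-\frac{g(s)}2.
$$

By uniform convexity, $T(\sigma_n)z_0\to z_0$ and $T(h)T(\sigma_n)z_0\to z_0$. Hence $T(h)z_0=z_0$. □

No commutativity is needed for a countable family.

**Theorem 5.2.** *Let $T_1,T_2,\dots$ be nonexpansive self-mappings of $C$ with $F=\bigcap_iF(T_i)\ne\emptyset$, and let $i(n)$ take every index infinitely often. In (1), or in (2) with admissible $\psi$, take $y_n=T_{i(n)}x_n$. Then $\{x_n\}$ converges strongly to a point of $F$ and satisfies the estimates of Lemma 3.1 or Lemma 4.2, respectively.*

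**Proof.** Again (8) holds, so the estimates apply and $x_n$ and $y_n$ have a common limit $z_0$. Passing to the limit along $\{n\mid i(n)=i\}$, we get $T_iz_0=z_0$. □

## 6. Optimality theorems

A *deterministic method* on $C$ with initial point $x_0$ is any rule that chooses an output $x_n\in C$ and a query point $v_n\in C$ from the answers $Tv_0,\dots,Tv_{n-1}$. The rule may depend on $E$ and $C$ in any way. Schemes with finitely many evaluations per step are included by repeating outputs. A *randomized method* may also use a random seed, and its choices are then required to be measurable functions of the seed and the answers.

A method is *convergent* if, for every nonexpansive $T:C\to C$ with a fixed point, $\{x_n\}$ converges strongly to a fixed point of $T$, almost surely in the randomized case.

Let $1<p<\infty$ and $q=\max\{2,p\}$, and let $E$ contain $\ell^p$ isometrically. Fix finitely or infinitely many positive integers $N_j$ and positive numbers $\beta_j$ such that

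$$
\sum_jN_j^{1/q}\beta_j<1.\tag{13}
$$

Let $b_1,b_2,\dots$ be the list consisting of $N_1$ copies of $\beta_1$, then $N_2$ copies of $\beta_2$, and so on.

We choose vectors $e_1,e_2,\dots\in\ell^p$ in corresponding blocks of sizes $N_j$, with different blocks disjointly supported. If $p\ge2$, a block consists of distinct unit coordinate vectors. If $p<2$, a block of size $N$ occupies $2^N$ coordinates indexed by $\omega\in\{-1,1\}^N$, and its $i$th vector has entries $2^{-N/p}\omega_i$. Let $e_0$ be a unit coordinate vector disjoint from all blocks.

**Lemma 6.1.** *For sums over one block of size $N$,*

$$
\max_k|\xi_k|\le\Bigl\|\sum\xi_ke_k\Bigr\|\le N^{1/q}\max_k|\xi_k|.
$$

*If $|\zeta_k|^p\le|\xi_k|^p+c_k$ with $c_k\ge0$, then*

$$
\Bigl\|\sum\zeta_ke_k\Bigr\|^p\le\Bigl\|\sum\xi_ke_k\Bigr\|^p+\sum c_k.
$$

**Proof.** Only $p<2$ needs an argument. The norm is then the $L^p$ norm of a Rademacher sum. It lies between the $L^1$ norm, which is at least $\max|\xi_k|$, and the $L^2$ norm $(\sum\xi_k^2)^{1/2}$.

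As a function of one coefficient $s$, the $p$th power of the norm is an average of functions

$$
h(s)=\tfrac12\bigl(|a+s|^p+|a-s|^p\bigr),\qquad a\ge0.
$$

These are even, and $0\le h'(s)\le ps^{p-1}$ for $s\ge0$. For $a\le s$, the upper bound follows from the concavity of $t^{p-1}$. For $a>s$, it follows from $(a+s)^{p-1}-(a-s)^{p-1}\le(2s)^{p-1}\le2s^{p-1}$. Thus replacing $\xi_k$ by $\zeta_k$ increases the $p$th power of the norm by at most $c_k$. We make the replacements one at a time. □

By (13), there are $\theta>1$ and $\eta>0$ with $\eta+\theta\sum_jN_j^{1/q}\beta_j\le1$. Put $a_k=\theta b_k$, so that $a_k\le1$, and

$$
C=\Bigl\{te_0+\sum_{k\ge1}\xi_ke_k\ \Big|\ |t|\le\eta,\ |\xi_k|\le a_k\Bigr\},\qquad x_0=0.
$$

By Lemma 6.1, $C$ is a compact convex subset of the unit ball, and the coordinates $t(x)$ and $\xi_k(x)$ are $1$-Lipschitz on $C$.

The next proof uses a resisting oracle in the manner of Nemirovsky and Yudin [13]. The Hilbert cube was used for a noncomputability result on fixed points by Neumann [14].

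**Theorem 6.2.** *For every convergent method on this set $C$, deterministic or randomized, there are a nonexpansive $T:C\to C$ with $F(T)\neq\emptyset$ and integers $0=n_0<n_1<\cdots$ such that, for each $k$,*

$$
\Pr\bigl(\|x_{n_k}-x_{n_{k-1}}\|\ge b_k\bigr)\ge\frac14.
$$

*In particular, a deterministic method satisfies $\|x_{n_k}-x_{n_{k-1}}\|\ge b_k$ for every $k$.*

**Proof.** *Step 1: a family of mappings.* Consider nondegenerate intervals $I_n=[\tau_n-r_n,\tau_n+r_n]$ with

$$
I_0=[-\eta,\eta],\qquad I_{n+1}\subset[\tau_n-r_n/4,\ \tau_n+r_n/4].
$$

They shrink to a point $\tau$. Define

$$
g_n(t)=\max\{0,r_n-|t-\tau_n|\},\qquad
\varphi(t)=\sum_{n\ge0}(\tau_{n+1}-\tau_n)\min\Bigl\{1,\frac{2g_n(t)}{r_n}\Bigr\}.
$$

The $n$th summand is piecewise linear. Its slope has absolute value at most $1/2$ and vanishes outside $I_n\setminus I_{n+1}$. These sets are disjoint, so $\varphi$ is $1/2$-Lipschitz. Also $|\varphi|\le\sum r_n/4\le\eta$. Since $g_n(\tau)\ge3r_n/4$ for all $n$, we have $\varphi(\tau)=\tau$.

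For each $k\ge1$, let $\sigma_k\in\{-1,1\}$, and let $\lambda_k$ be either $0$ or $2^{-k-2}p^{-1}g_n$ for some $n$. Then $0\le\lambda_k\le1$, and

$$
T\Bigl(te_0+\sum\xi_ke_k\Bigr)=\varphi(t)e_0+\sum\Bigl(\bigl(1-\lambda_k(t)^p\bigr)\xi_k+\lambda_k(t)^p\sigma_ka_k\Bigr)e_k\tag{14}
$$

maps $C$ into itself. Its fixed points are exactly the points of $C$ with $t=\tau$ and with $\xi_k=\sigma_ka_k$ whenever $\lambda_k\not\equiv0$.

We check that $T$ is nonexpansive. Let $x,x'\in C$ have coordinates $(t,\xi)$ and $(t',\xi')$. Fix $k$, and write $\zeta_k=\xi_k(Tx)$, $\zeta_k'=\xi_k(Tx')$, $\lambda=\lambda_k(t)$ and $\lambda'=\lambda_k(t')$. By symmetry we may assume $\lambda\ge\lambda'$. Using $|\xi_k'-\sigma_ka_k|\le2$ and $\lambda^p-\lambda'^p\le p\lambda^{p-1}(\lambda-\lambda')$, we obtain

$$
|\zeta_k-\zeta_k'|\le(1-\lambda^p)|\xi_k-\xi_k'|+\lambda^{p-1}2^{-k-1}|t-t'|.
$$

If $\lambda>0$, convexity of the $p$th power with weights $1-\lambda^p$ and $\lambda^p$ gives

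$$
|\zeta_k-\zeta_k'|^p\le|\xi_k-\xi_k'|^p+2^{-(k+1)p}|t-t'|^p.
$$

This also holds if $\lambda=0$. Applying Lemma 6.1 in each block, we get

$$
\|Tx-Tx'\|^p\le\Bigl\|\sum(\xi_k-\xi_k')e_k\Bigr\|^p+\Bigl(2^{-p}+\sum_{k\ge1}2^{-(k+1)p}\Bigr)|t-t'|^p\le\|x-x'\|^p.
$$

*Step 2: choice of the mapping.* We choose the data in (14) during a trial run of the method, whose outputs and queries are denoted by $\tilde x_n$ and $\tilde v_n$. The choices depend only on the distributions of these points, so $T$ will not be random.

To *open* the index $k$ at time $n$ means to put $\lambda_k=2^{-k-2}p^{-1}g_n$ and to choose $\sigma_k$ so that

$$
\Pr\bigl(\sigma_k\xi_k(\tilde x_n)\le0\bigr)\ge\tfrac12.\tag{15}
$$

For an index that is never opened, we put $\lambda_k=0$ and $\sigma_k=1$.

Suppose that $I_n$ and the first $n$ answers have been defined. They determine $\tilde x_n$ and $\tilde v_n$. We then do the following.

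(a) If $n=0$, put $n_0=0$ and open the index $1$. If $n>0$, let $k$ be the last index opened. If $n_k$ is still undefined and

$$
\Pr\bigl(\sigma_k\xi_k(\tilde x_n)\ge b_k\bigr)\ge\tfrac78,\tag{16}
$$

put $n_k=n$ and open the index $k+1$, if there is one.

(b) Take $2^{n+5}$ disjoint nondegenerate closed subintervals of $[\tau_n-r_n/4,\tau_n+r_n/4]$. Choose $I_{n+1}$ among them so that $\Pr(t(\tilde v_n)\in I_{n+1})\le2^{-n-5}$.

(c) Give the answer $T_n\tilde v_n$. Here $T_n:C\to C$ is defined by (14), keeping only the summands of $\varphi$ with index at most $n$, and taking $\lambda_k=0$ for all indices not yet opened.

This recursion defines $T$. For $m>n$, the function $g_m$ vanishes outside $I_{n+1}$. Hence $T_nv=Tv$ whenever $t(v)\notin I_{n+1}$. By induction, the trial run coincides with the actual run on $T$ with the same seed, outside an event of probability at most $\sum_n2^{-n-5}=1/16$.

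*Step 3: the jumps.* Suppose that $k$ has been opened. Every fixed point of $T$ then has $\sigma_k\xi_k=a_k>b_k$. Since the method is convergent,

$$
\Pr\bigl(\sigma_k\xi_k(x_n)\ge b_k\bigr)\to1.
$$

So (16) holds for all large $n$, and $n_k$ is defined. By induction, every index $k$ is opened, at time $n_{k-1}$. By (15) and (16), the inequalities

$$
\sigma_k\xi_k(x_{n_{k-1}})\le0,\qquad\sigma_k\xi_k(x_{n_k})\ge b_k
$$

hold together with probability at least $1/2-1/8-1/16>1/4$. They imply $\|x_{n_k}-x_{n_{k-1}}\|\ge b_k$. □

Let $N_E(\varepsilon)$ be the least $N$ with the following property: for every closed convex $C\subset E$ and every $x_0\in C$, some convergent deterministic method makes at most $N$ $\varepsilon$-jumps whenever $T$ is nonexpansive and $\operatorname{dist}(x_0,F(T))\le1$.

**Theorem 6.3.** *Let $E$ be an infinite-dimensional space $L^p(\mu)$, where $1<p<\infty$, and let $q=\max\{2,p\}$.*

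(i) *There is a constant $K_p$, with $K_2=1$, such that*

$$
\varepsilon^{-q}-1\le N_E(\varepsilon)\le K_p\,\varepsilon^{-q}\qquad(0<\varepsilon<1).
$$

*For convergent randomized methods, the worst-case expected number of $\varepsilon$-jumps is at least $(\varepsilon^{-q}-1)/4$.*

(ii) *Let $\chi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\limsup_{t\downarrow0}\chi(t)/t^q=\infty$. There is a compact convex set $C\subset E$ containing $x_0=0$ such that, for every convergent deterministic method on $C$, some nonexpansive $T:C\to C$ and some subsequence satisfy*

$$
\sum_k\chi\bigl(\|x_{n_k}-x_{n_{k-1}}\|\bigr)=\infty.
$$

**Proof.** The upper bound in (i) follows from Theorem 3.3. A sequence of disjointly supported unit vectors in $E$ spans an isometric copy of $\ell^p$, so Theorem 6.2 applies. For both lower bounds in (i), use one block with $\beta_1=\varepsilon$ and $N_1=\lceil\varepsilon^{-q}\rceil-1$. Here $\operatorname{dist}(x_0,F(T))\le1$ because $C$ lies in the unit ball.

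For (ii), choose $0<\beta_j\le4^{-j}$ with $\chi(\beta_j)\ge4^{jq}\beta_j^q$, and put $N_j=\lfloor(4^j\beta_j)^{-q}\rfloor$ for $j\ge1$. Then $\sum_jN_j^{1/q}\beta_j\le1/3$ and $N_j\chi(\beta_j)\ge1/2$. By Theorem 6.2, the sum in (ii) is at least $\sum_jN_j\chi(\beta_j)=\infty$. □

Finally, the assumption on the modulus in (11) is necessary in every Banach space.

**Theorem 6.4.** *Let $E\ne\{0\}$ be a real Banach space and let $q\ge2$. The following are equivalent.*

(i) *$E$ is $q$-uniformly convex.*

(ii) *There is $c>0$ such that, for every nonexpansive $T:E\to E$ with $F(T)\ne\emptyset$ and every $x_0\in E$, the sequence (2) with $\psi(t)=t^q$ converges strongly to some $z_0\in F(T)$ and*

$$
\|z_0-u\|^q+c\,V_q(\{x_n\})\le\|x_0-u\|^q\qquad(u\in F(T)).
$$

**Proof.** Theorem 4.3 shows that (i) implies (ii).

Assume (ii), and let $T$ be a linear projection of norm one. By induction $Tx_n=Tx_0$, so $z_0=Tx_0$. Since $V_q(\{x_n\})\ge\|x_0-z_0\|^q$, the choice $u=0$ gives

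$$
\|Tx\|^q+c\|x-Tx\|^q\le\|x\|^q\qquad(x\in E).\tag{17}
$$

Let $\|a\|,\|b\|\le1$ and $\|(a+b)/2\|=1-\beta$ with $\beta<1/2$. Put $e=(a+b)/\|a+b\|$, choose $f\in E^*$ with $\|f\|=f(e)=1$, and let $Tx=f(x)e$. Then $f(a)$ and $f(b)$ lie in $[1-2\beta,1]$. By (17), both $c\|a-Ta\|^q$ and $c\|b-Tb\|^q$ are at most $1-(1-2\beta)^q\le2q\beta$. Hence

$$
\|a-b\|\le2\beta+2(2q\beta/c)^{1/q}\le L\beta^{1/q},\qquad L=2+2(2q/c)^{1/q}.
$$

Therefore $\delta(t)\ge\min\{1/2,(t/L)^q\}$ for $0\le t\le2$, which proves (i). □
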